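\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\one{\mathbf 1}
\newcommand{\ol}[1]{\overline{#1}}

\begin{document}

\title{On Quadratizations with the Fewest Positive Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least number of positive (non-submodular) quadratic terms needed to quadratize an arbitrary sum of positive monomials. For one monomial of degree $d$ it is $\lceil\log_2 d\rceil$, which disproves the conjecture of Boros and Gruber that $d-1$ are necessary. Over all pseudo-Boolean functions of $n$ variables the worst case is exactly $\lceil\log_2\binom{n}{\lfloor n/2\rfloor}\rceil$. This bound can be met in polynomial time, and also with the optimal $O(2^{n/2})$ new variables.
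\end{abstract}

\section{Introduction}

Let $\BB=\{0,1\}$ and $V=[n]=\{1,\ldots,n\}$. A pseudo-Boolean function is a map $f:\BB^n\to\RR$. We identify it with its unique multilinear polynomial
\[
f(x)~=~\sum_{S\subseteq V}a_Sx_S,\qquad\text{where } x_S=\prod_{j\in S}x_j .
\]
A common way to minimize such a function, notably in computer vision, is to make it quadratic with the help of new variables \cite{FGBZ11,Ish11,KZ04}. The signs in the result matter. A quadratic function without positive quadratic terms is minimized by one minimum cut computation, while the general problem is NP-hard; see \cite{BH02}. The number of positive quadratic terms is therefore one of the standard measures by which reductions are compared.

Boros and Gruber \cite{BG14} gave two techniques for positive terms. One splits a single term into several fragments, and the other splits a common part off a collection of terms. They noted that the second yields a quadratization of any function with at most $n-1$ positive quadratic terms, and they conjectured that $x_1x_2\cdots x_d$ requires $d-1$. Anthony, Boros, Crama and Gruber \cite[Section 6]{ABCG16} raised the question again. Later work settled the number of new variables, but we know of no improvement on these two counts.

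\bigskip

In this paper we give optimal forms of both techniques. All logarithms are binary. In Section~\ref{s-multi} we show that a split into $q$ parts costs only $\lceil\log q\rceil$ positive quadratic terms. In particular, a positive monomial of degree $d$ needs exactly $\lceil\log d\rceil$. Section~\ref{s-sim} contains the main result, Theorem~\ref{t-main}, which gives the exact number for every collection of positive terms. From it we get the exact cost of a common part, and the exact worst case in $n$ variables,
\[
k_n~=~\left\lceil\log\binom{n}{\lfloor n/2\rfloor}\right\rceil~=~n-\tfrac12\log n+O(1).
\]
In Section~\ref{s-small} we attain $k_n$ by small quadratizations.

\section{Basic Model and Literature Review}

A \emph{quadratization} of $f$ with $m$ new variables is a multilinear polynomial $g(x,w)$ of degree at most two such that $f(x)=\min_{w\in\BB^m}g(x,w)$ for all $x\in\BB^n$. Every function has one \cite{Ros75}. Let $\pi(f)$ be the least number of quadratic terms with positive coefficient in a quadratization of $f$, with no restriction on $m$.

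We write $\ol u=1-u$, and denote by $\one$ the all-one vector and by $e_j$ the $j$th unit vector. The \emph{weight} of a binary vector is its number of ones. A function is \emph{submodular} if $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$ for all $x,x'$. We use two standard facts. A quadratic function is submodular exactly when it has no positive quadratic term, and a function with a submodular quadratization is itself submodular.

\subsection{Literature Review}

Negative terms cause no difficulty, because of the identities
\begin{equation}\label{e-neg}
-\prod_{i=1}^r u_i=\min_{w\in\BB}\,w\Big(r-1-\sum_{i=1}^r u_i\Big),\qquad
-\prod_{i=1}^r \ol u_i=\min_{w\in\BB}\,\ol w\Big(\sum_{i=1}^r u_i-1\Big).
\end{equation}
The first is from \cite{FD05,KZ04}, and the second is its mirror image; see \cite{BG14}. All quadratic terms on the right are negative. Call an expression \emph{$k$-admissible} if it is the sum of an affine function, at most $k$ positive quadratic terms, and negative multiples of products, each product having only unnegated or only negated variables. If $f(x)=\min_uG(x,u)$ with $G$ $k$-admissible, then \eqref{e-neg} gives $\pi(f)\le k$. This step uses one further variable for each product of degree three or more.

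For the positive monomial of degree $d$, repeated use of \eqref{e-neg} gives $d-2$ new variables and $d-1$ positive quadratic terms \cite{BG14}. Ishikawa \cite{Ish11} uses $\lfloor(d-1)/2\rfloor$ new variables. Boros, Crama and Rodr\'{\i}guez-Heck \cite{BCR20} proved that the least possible number of new variables is $\lceil\log d\rceil-1$. These last two constructions contain all $\binom d2$ products $x_ix_j$ with positive coefficients. Many variants are catalogued in \cite{Dat19}.

The two splitting theorems of \cite{BG14} are the identities
\begin{align}
x_{[d]}&=\min_y\sum_{i=1}^q\phi_i(y)\,x_{P_i},\label{e-BG1}\\
\sum_{H\in\cH}\alpha_Hx_{H\cup C}&=\min_{w\in\BB}\Big(\ol w\,x_C\sum_{H\in\cH}\alpha_H+w\sum_{H\in\cH}\alpha_Hx_H\Big).\label{e-BG2}
\end{align}
Here the sets $P_i$ cover $[d]$, the $\phi_i$ are suitable Boolean functions, and $\alpha_H\ge0$. Both write a function as a minimum of simpler ones, and this idea is our starting point. Their right hand sides still contain positive terms that must be quadratized in turn.

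For arbitrary functions, Anthony, Boros, Crama and Gruber \cite{ABCG17} showed that $O(2^{n/2})$ new variables always suffice. They also showed that some functions need $\Omega(2^{n/2})$, and that for fixed $d\geq 3$ some functions of degree $d$ need $\Omega(n^{d/2})$.

\section{Multiple Splits of Functions}\label{s-multi}

Let $\kappa(f)$ be the least $q$ such that $f=\min\{f_1,\ldots,f_q\}$, where each $f_i$ has a submodular quadratization. As in \eqref{e-BG1}, we choose among the parts by a binary address $y$. We represent each $\ol y_i$ by a variable $z_i$ of its own. Positive terms are then needed only to tie $z_i$ to $y_i$.

\begin{theorem}\label{t-split}
For every pseudo-Boolean function $f$ we have $\pi(f)=\lceil\log\kappa(f)\rceil$.
\end{theorem}

\begin{proof}
Let $g$ be a quadratization with $k$ positive quadratic terms. For $c>0$ and binary $u,v$ we have $cuv=\min\{cu,cv\}$. Replacing each positive quadratic term in either of these two ways gives $2^k$ submodular quadratic functions whose minimum is $g$. Minimizing each over the new variables shows $\kappa(f)\le2^k$.

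Conversely, let $\kappa(f)\le2^k$, where we may assume $k\ge1$. After repeating parts and adding unused variables, we have $f(x)=\min_{t\in\BB^k}\min_{w\in\BB^m}h_t(x,w)$ with submodular quadratic functions $h_t$. Put $L=c\,(1+\sum_jx_j+\sum_iw_i)$, with $c$ so large that all coefficients of every $N_t=h_t-L$ are nonpositive. In particular $h_t\le L$. Choose $M>0$ with $M+\sum_tN_t\ge0$ at all binary points, and let
\[
G~=~L+M\sum_{i=1}^ky_iz_i+\sum_{t\in\BB^k}N_t\prod_{i:\,t_i=1}y_i\prod_{i:\,t_i=0}z_i .
\]
When multiplied out, $G$ is $k$-admissible. If $y_i=z_i=1$ for some $i$, then $G\ge L$ by the choice of $M$. If $y_i=z_i=0$ for some $i$, then the last sum vanishes, and again $G\ge L$. In the remaining case $z=\ol y$ and $G=h_y$. Hence $\min_{y,z}G=\min_th_t$, and $\pi(f)\le k$.
\end{proof}

For a single term the construction is explicit and has small coefficients. Let $d\ge2$ and $k=\lceil\log d\rceil$. Fix distinct vectors $t^1,\ldots,t^d\in\BB^k$, and put
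\[
D_j~=~\sum_{i:\,t^j_i=0}y_i+\sum_{i:\,t^j_i=1}z_i .
\]

\begin{theorem}\label{t-mono}
We have $\pi(x_1\cdots x_d)=\lceil\log d\rceil$. This is attained by
\begin{equation}\label{e-mono}
\prod_{j=1}^dx_j~=~\min_{y,z\in\BB^k,\;w\in\BB^d}\Big(1+(d-1)\sum_{i=1}^k\ol y_i\ol z_i+\sum_{j=1}^d\ol w_j\,(x_j+D_j-1)\Big).
\end{equation}
\end{theorem}

\begin{proof}
The only positive quadratic terms in \eqref{e-mono} are the $k$ multiples of $y_iz_i$. Minimizing over $w$ leaves
\[
E~=~1+(d-1)\sum_{i=1}^k\ol y_i\ol z_i-\big|\{j: x_j=D_j=0\}\big| .
\]
If $y_i=z_i=0$ for some $i$, then $E\ge1+(d-1)-d=0$. Otherwise at most one $D_j$ vanishes, because $D_j=D_l=0$ and $t^j_i\ne t^l_i$ force $y_i=z_i=0$. Thus $E\ge0$ always. If $x_j=0$, then $y=t^j$ and $z=\ol y$ give $E=0$. If $x=\one$, then $E\ge1$, with equality for $z=\ol y$. This proves \eqref{e-mono}.

For the lower bound, let $h\ge x_1\cdots x_d$ be submodular. For $j\neq l$ we have
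\[
h(\one-e_j)+h(\one-e_l)~\ge~h(\one)+h(\one-e_j-e_l)~\ge~1 .
\]
So $h$ vanishes at no more than one of the $d$ points $\one-e_j$. Hence $\kappa(x_1\cdots x_d)\ge d$, and Theorem~\ref{t-split} applies.
\end{proof}

Formula \eqref{e-mono} has logarithmically many positive quadratic terms, while the formula of \cite{BCR20} has logarithmically many new variables. No quadratization has both properties.

\begin{theorem}\label{t-trade}
If a quadratization of $x_1\cdots x_d$ has $m$ new variables and $p$ positive quadratic terms, then
\[
(3m+1)(d+2p)~\ge~d^2 .
\]
\end{theorem}

\begin{proof}
Let $g$ be the quadratization, and note that $g\ge0$. Let $c_{ij}$ be the coefficient of $x_ix_j$ in $g$. By Tur\'an's theorem there is a set $U\subseteq[d]$ with $|U|\ge d^2/(d+2p)$ such that $c_{ij}\le0$ for all distinct $i,j\in U$. We show that $|U|\le3m+1$. Take a maximal matching in the graph on $U$ formed by the pairs with $c_{ij}<0$. Let $\nu$ be its size, and let $I\subseteq U$ be the set of unmatched vertices.

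First, $\nu\le m$. Otherwise consider the $2^\nu$ vectors that have exactly one zero on each matching edge and no other zeros. For each of them some $w$ makes $g$ vanish, so two of them, $x$ and $x'$, share the same $w$. For $h=g(\cdot,w)$ we get
\[
0~\le~h(x\vee x')+h(x\wedge x')-h(x)-h(x')~=\sum_{i:\,x_i>x'_i}\ \sum_{j:\,x_j<x'_j}c_{ij}.
\]
All pairs in this sum lie in $U$, and one of them is a matching edge. So the sum is negative, a contradiction.

Second, $|I|\le m+1$. By maximality, $c_{ij}=0$ inside $I$. After setting $x_j=1$ for $j\notin I$ we therefore have $g=g_0(w)+\sum_{i\in I}x_i\ell_i(w)$ with affine functions $\ell_i$. If $|I|\ge m+2$, there is an identity $\sum_{i\in I}\lambda_i\ell_i=0$ in which some $\lambda_i$ is positive. Set $x_i=0$ if $\lambda_i>0$, and $x_i=1$ otherwise. Choose $w$ with $g(x,w)=0$. Flipping one coordinate of $x$ cannot decrease $g$, so $\ell_i(w)\ge0$ if $x_i=0$, and $\ell_i(w)\le0$ if $x_i=1$. Thus all the numbers $\lambda_i\ell_i(w)$ are nonnegative, and hence all are zero. It follows that $\ell_i(w)=0$ whenever $x_i=0$. Then $g(\one,w)=g(x,w)=0$, although $g(\one,w)\ge1$.

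Consequently $|U|=2\nu+|I|\le3m+1$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item The conjecture of \cite{BG14} holds for $d\le3$ and fails for every $d\ge4$. The smallest counterexample writes $x_1x_2x_3x_4$ as the minimum of
\begin{align*}
1+3\ol y_1\ol z_1+3\ol y_2\ol z_2&+\ol w_1(x_1+y_1+y_2-1)+\ol w_2(x_2+y_1+z_2-1)\\
&+\ol w_3(x_3+z_1+y_2-1)+\ol w_4(x_4+z_1+z_2-1).
\end{align*}
\item For arbitrary functions $f_1,\ldots,f_q$, Theorem~\ref{t-split} gives $\pi(\min_if_i)\le\lceil\log\sum_i2^{\pi(f_i)}\rceil$.
\item By Theorem~\ref{t-trade}, $p=o(d)$ forces $m\ge(\frac13-o(1))d$. So the $d+2\lceil\log d\rceil$ new variables of \eqref{e-mono} are optimal within a factor $3+o(1)$. At the other end, $m=O(\log d)$ forces $p=\Omega(d^2/\log d)$.
\item Theorem~\ref{t-trade} is also tight up to a logarithmic factor in between. Partition $[d]$ into $r\geq 2$ nearly equal blocks $P_i$. Then $x_{[d]}=\min_u(u_1\cdots u_r+\sum_i\ol u_ix_{P_i})$. Apply \eqref{e-mono} to the first product and the formula of \cite{BCR20} to the others. This gives $m=O(r\log(2d/r))$ and $p=O(d^2/r)$.
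\end{itemize}

\section{Simultaneous Splitting of Terms}\label{s-sim}

We now split all positive terms at once, whether or not they have a common part. Let $\cH$ be a family of nonempty subsets of $V$. A \emph{selector} is a map $\tau:\cH\to V$ with $\tau(H)\in H$ for all $H$. Then $x_{\tau(H)}\ge x_H$ for every $x$. We say that $\tau$ \emph{fits} $x$ if $x_{\tau(H)}=x_H$ for all $H\in\cH$, that is, if $\tau$ points to a zero in every term that vanishes at $x$. A set of selectors is \emph{complete} if every $x\in\BB^n$ is fitted by one of them. Let $\chi(\cH)$ be the least size of a complete set.

Every pseudo-Boolean function can be written as
\begin{equation}\label{e-f}
f~=~f^-+\sum_{H\in\cH}\alpha_Hx_H,
\end{equation}
where $\alpha_H>0$ and $|H|\ge2$ for all $H\in\cH$, and $f^-$ has no positive term of degree two or more.

\begin{theorem}\label{t-main}
For $f$ as in \eqref{e-f} we have
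\[
\pi(f)~\le~\lceil\log\chi(\cH)\rceil .
\]
If $f^-$ is affine, then equality holds, whatever the positive coefficients $\alpha_H$ are.
\end{theorem}

\begin{proof}
As $\tau$ ranges over a complete set, we have $f=\min_\tau\big(f^-+\sum_H\alpha_Hx_{\tau(H)}\big)$. Each function in this minimum is $0$-admissible, so $\kappa(f)\le\chi(\cH)$. By Theorem~\ref{t-split} it remains to prove $\kappa(f)\ge\chi(\cH)$ when $f^-$ is affine. For this it suffices to show that if $h\ge f$ is submodular, then a single selector fits all vectors of $T=\{x:h(x)=f(x)\}$.

Let $x,x'\in T$. The numbers
\[
\delta_H~=~(x\vee x')_H+(x\wedge x')_H-x_H-x'_H
\]
are nonnegative, since $(x\vee x')_H\ge\max\{x_H,x'_H\}$ and $(x\wedge x')_H=\min\{x_H,x'_H\}$. As $f^-$ is affine,
\begin{align*}
f(x)+f(x')+\sum_{H\in\cH}\alpha_H\delta_H&=f(x\vee x')+f(x\wedge x')\\
&\le h(x\vee x')+h(x\wedge x')~\le~h(x)+h(x')~=~f(x)+f(x').
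\end{align*}
So every $\delta_H$ is zero, equality holds throughout, and $x\vee x'\in T$. It follows that for each $H$ the set $T_H=\{x\in T:x_H=0\}$ is closed under $\vee$. If $T_H$ is nonempty, it thus has a largest element. That vector has a zero in some position of $H$, which we take as $\tau(H)$. If $T_H$ is empty, take any $\tau(H)\in H$. Now $x_{\tau(H)}=0$ for $x\in T_H$, and $x_{\tau(H)}=1$ for $x\in T\setminus T_H$. Hence $\tau$ fits all of $T$.
\end{proof}

Next we evaluate $\chi$, first in the setting of \eqref{e-BG2} and then in the worst case. For the latter we use the symmetric chain decomposition \cite{BTK51}: the cube $\BB^n$ can be partitioned into chains, each consisting of one vector of every weight $a,a+1,\ldots,n-a$, for some $a\le n/2$ depending on the chain.

\begin{theorem}\label{t-chi}
\begin{itemize}
\item[(a)] Let $\emptyset\ne C\subseteq V$, and let $\cH$ be a nonempty family of nonempty subsets of $V\setminus C$. Then
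\[
\chi(\{H\cup C:H\in\cH\})~=~|C|+\chi(\cH).
\]
\item[(b)] Let $2\le r\le n$ and $s=\max\{r-1,\lfloor n/2\rfloor\}$. If all members of $\cH$ have at least $r$ elements, then $\chi(\cH)\le\binom ns$. Equality holds if, in addition, $\cH$ contains all $r$-element subsets of $V$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The constant selector with value $j\in C$ fits every $x$ with $x_j=0$. A complete set for $\cH$ takes care of the vectors with $x_C=1$. This proves the upper bound.

Conversely, a complete set for $\{H\cup C\}$ contains these $|C|$ constant selectors, because no other selector fits $\one-e_j$ for $j\in C$. It contains at least one more selector, since none of them fits the characteristic vector of $C$. Turn each remaining selector $\tau$ into a selector $\tau'$ of $\cH$: let $\tau'(H)=\tau(H\cup C)$ if this lies in $H$, and let $\tau'(H)\in H$ be arbitrary otherwise. We claim that the $\tau'$ form a complete set for $\cH$. It is enough to check vectors $x$ with $x_C=1$. If a remaining selector $\tau$ fits $x$, then so does $\tau'$, because $\tau(H\cup C)\in C$ implies $x_H=1$. If one of the $|C|$ constant selectors fits $x$, then $x_H=1$ for all $H$, and every $\tau'$ fits $x$.

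(b) For each chain there is a linear order of $V$ in which every vector of the chain has its ones before its zeros. The selector that picks the last element of each $H$ in this order fits the whole chain. Take these selectors for the $\binom ns$ symmetric chains that contain a vector of weight $s$. If $s=\lfloor n/2\rfloor$, these are all the chains. Otherwise $s=r-1$, and these chains contain all vectors of weight at least $s$. A vector $x$ of smaller weight lies below some $x'$ of weight $r-1$. All terms vanish at $x'$, so a selector fitting $x'$ also fits $x$. Hence $\chi(\cH)\le\binom ns$.

Now let $\cH$ contain all $r$-element sets, and let $x\ne x'$ have weight $s$. The union of their supports has at least $r$ elements. So it has an $r$-element subset $H$ contained in neither support. Then $x_H=x'_H=0$, but no $j\in H$ has $x_j=x'_j=0$. Thus no selector fits both vectors, and $\chi(\cH)\ge\binom ns$.
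\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item For $C$ and $\cH$ as in (a) and all $\alpha_H>0$, the left hand side of \eqref{e-BG2} needs exactly $\lceil\log(|C|+\chi(\cH))\rceil$ positive quadratic terms. For instance, $x_C\sum_{j\notin C}\alpha_jx_j$ needs $\lceil\log(|C|+1)\rceil$.
\item By (b) with $r=2$, the maximum of $\pi(f)$ over all functions of $n\ge2$ variables is $k_n$. It is attained by the quadratic function $\sum_{i<j}x_ix_j$. One checks that $k_n=n-1$ for $n\le8$. For $n\ge9$ we have $k_n\le n-2$, since $\binom94=126<2^7$ and $k_{n+1}\le k_n+1$. So the bound $n-1$ of \cite{BG14} is sharp only for $n\le8$.
\item There are $\prod_H|H|$ selectors in all, so $\pi(f)\le\lceil\sum_H\log|H|\rceil$. This is exact if $f^-$ is affine and the sets $H$ are disjoint, since a vector with exactly one zero in each $H$ is then fitted by only one selector.
\item If all members of $\cH$ have at least $n-c$ elements, with $c$ fixed, then (b) gives $\pi(f)\le\lceil(c+1)\log n\rceil$ for large $n$, however many terms there are.
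\item Replacing each term by its last variable in a linear order is the greedy rule of Edmonds \cite{Edm70}, applied to the supermodular function $\sum_H\alpha_Hx_H$.
\end{itemize}

\section{Splitting with Few New Variables}\label{s-small}

The proof of Theorem~\ref{t-main} lists all selectors of a complete set, and there may be exponentially many. We now compute the selector from its address by a Boolean circuit instead. The point is that only the inputs of the circuit need positive terms.

Encoding circuits by penalty functions is a familiar device; see e.g.\ \cite{Bia08}. To control the signs we borrow two ideas from P-completeness proofs. Each bit is carried together with its negation \cite{Gol77}, and the gates get geometrically decreasing weights \cite{GSS82}.

Consider a circuit with nodes $1,\ldots,R$. The first $k$ nodes are inputs, and every other node is a Boolean function of two earlier nodes, not necessarily distinct. Give each node $c$ two variables $u_c^0,u_c^1$. For an input $t\in\BB^k$, let $u(t)$ be the assignment in which $u_c^\beta=1$ exactly when node $c$ takes the value $\beta$.

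\begin{lemma}\label{l-circuit}
There is a $k$-admissible polynomial $P(u)$, with $O(R)$ terms and integer coefficients of $O(R)$ bits, such that $P(u(t))=0$ for all $t\in\BB^k$, and $P(u)\ge1$ for all other binary $u$.
\end{lemma}

\begin{proof}
For an input $c$ put $P_c=1-u_c^0-u_c^1+2u_c^0u_c^1$. This is $0$ if $u_c^0+u_c^1=1$, and $1$ otherwise. For a gate $c$ that applies the function $\gamma$ to nodes $a$ and $b$, put
\[
P_c~=~1+u_c^0+u_c^1-2\sum_{\alpha,\beta\in\BB}u_a^\alpha\,u_b^\beta\,u_c^{\gamma(\alpha,\beta)} .
\]
Always $P_c\ge-7$. Say that a node $a$ \emph{encodes} $\alpha$ if $u_a^\alpha=1$ and $u_a^{1-\alpha}=0$. If $a$ encodes $\alpha$ and $b$ encodes $\beta$, and $\eta=\gamma(\alpha,\beta)$, then $P_c=1-u_c^\eta+u_c^{1-\eta}$. This is $0$ if $c$ encodes $\eta$, and at least $1$ otherwise.

Let $P=\sum_{c=1}^R8^{R-c}P_c$, which is $k$-admissible. By induction on $c$, all $P_c$ vanish exactly when $u=u(t)$ for some $t$. For any other $u$, let $c$ be the first node with $P_c\ne0$. By the same induction every earlier node encodes a value, so $P_c\ge1$. Therefore $P\ge8^{R-c}-7\sum_{i=0}^{R-c-1}8^i=1$.
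\end{proof}

The circuit we need combines enumerative decoding \cite{Cov73} with the bracket description of symmetric chains due to Greene and Kleitman \cite{GK76}. From now on $n\ge2$.

\begin{lemma}\label{l-orders}
One can construct in time polynomial in $n$ a circuit with $k_n$ inputs and $O(n^3)$ nodes that assigns to each input $t$ a linear order $\prec_t$ of $V$, such that every $x\in\BB^n$ has its ones before its zeros in some order $\prec_t$. For all $i\ne j$ and all $r$, the circuit has nodes for the statements ``$j\prec_ti$'' and ``$j$ is the $r$th element of $\prec_t$''.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$. Read $t$ as an integer, and replace it by $0$ if $t\ge\binom nh$. Set $s=h$, and do the following for $j=n,n-1,\ldots,1$. If $t\ge\binom{j-1}s$, put $b_j=1$, subtract $\binom{j-1}s$ from $t$, and decrease $s$ by one. Otherwise put $b_j=0$. By Pascal's rule and induction, this maps $\{0,\ldots,\binom nh-1\}$ onto the vectors $b\in\BB^n$ of weight $h$. One step selects one of at most $n+1$ constants of $n$ bits, compares and subtracts. This takes $O(n^2)$ gates, hence $O(n^3)$ for all steps.

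Now read $b$ from left to right, with $0$ as an opening and $1$ as a closing bracket, and match the brackets as usual. The order $\prec_t$ lists first the positions of the matched ones, then the unmatched positions, and last the positions of the matched zeros. Within each group the positions increase. A scan with a counter in each direction finds the three groups. These scans, all comparisons and all ranks take $O(n^2\log n)$ gates.

Let $x\in\BB^n$ have $a$ matched pairs, so that $a\le h\le n-a$. Its unmatched positions read $1\cdots10\cdots0$, and the stretches between them are balanced bracket words. Overwrite the unmatched positions by $h-a$ ones followed by $n-a-h$ zeros. The resulting vector $b$ has weight $h$ and the same matched pairs as $x$. In the order built from $b$, the ones of $x$ precede its zeros.
\end{proof}

\begin{theorem}\label{t-poly}
Let $f$ be as in \eqref{e-f}, and let $f^-$ have $N$ terms. Then $f$ has a quadratization with at most $k_n$ positive quadratic terms and at most $N+\sum_{H\in\cH}|H|+O(n^3)$ new variables. For rational coefficients it can be computed in polynomial time.
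\end{theorem}

\begin{proof}
Apply Lemma~\ref{l-circuit} to the circuit of Lemma~\ref{l-orders}. Let $v_{ji}$ be the variable $u_c^1$ of the node $c$ for ``$j\prec_ti$''. With $M=\sum_H\alpha_H|H|$, put
\[
G(x,u)~=~f^-(x)+\sum_{H\in\cH}\alpha_H\Big(1-\sum_{j\in H}\ol x_j\prod_{i\in H\setminus\{j\}}\ol v_{ji}\Big)+M\,P(u).
\]
This is $k_n$-admissible and contains at most $N+\sum_H|H|+O(n^3)$ products.

If $u=u(t)$, then $\prod_{i\in H\setminus\{j\}}\ol v_{ji}=1$ exactly when $j$ is the last element of $H$ in $\prec_t$. The parenthesis belonging to $H$ then equals $x_j$ for this $j$. Hence $G(x,u(t))\ge f(x)$, with equality when the ones of $x$ precede its zeros in $\prec_t$. For any other $u$,
\[
G(x,u)~\ge~f^-(x)+\sum_H\alpha_H(1-|H|)+M~=~f^-(x)+\sum_H\alpha_H~\ge~f(x).
\]
Thus $f=\min_uG$, and \eqref{e-neg} completes the construction. Every step is explicit, and all coefficients have polynomial length.
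\end{proof}

When $f$ has many terms, it is better to use the pairwise covers of \cite{ABCG17}. We apply them only after subtracting a symmetric function that makes all coefficients nonpositive.

\begin{theorem}\label{t-dense}
Every function of degree at most $d$, where $2\le d\le n$, has a quadratization with at most $k_n$ positive quadratic terms and at most
\[
\min\Big\{2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor},\ \sum_{i=0}^{\lceil d/2\rceil}\binom ni\Big\}+O(n^3)
\]
new variables.
\end{theorem}

\begin{proof}
Let $S$ range over the subsets of $V$ with $|S|\le d$. Put $\Phi=\sum_Sx_S$, and choose $c>0$ with $b_S=c-a_S\ge0$ for all $S$. Then $f=c\,\Phi-\sum_Sb_Sx_S$. We quadratize the two parts with disjoint sets of new variables.

Let $\cF$ consist either of the subsets of the two halves of $V$, or of all sets of size at most $\lceil d/2\rceil$. In both cases each $S$ is a union $A(S)\cup B(S)$ of two members of $\cF$. With $K=\sum_Sb_S$ we have
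\[
-\sum_Sb_Sx_S~=~\min_{w\in\BB^{\cF}}\Big(-\sum_Sb_S\,w_{A(S)}w_{B(S)}+K\sum_{A\in\cF}\sum_{j\in A}w_A\ol x_j\Big).
\]
Indeed, if $w_A>x_A$ for some $A$, then the expression is nonnegative. Among the other assignments the best is $w_A=x_A$ for all $A$, which gives the left hand side. This quadratization has $|\cF|$ new variables and no positive quadratic term.

In any linear order, the $r$th element is the last element of exactly $\lambda_r=\sum_{i=0}^{d-1}\binom{r-1}i$ of the sets $S$. Take $P$ as in the previous proof, and let $z_{jr}$ be the variable with superscript $0$ of the node for ``$j$ is the $r$th element of $\prec_t$''. Then
\[
\Phi(x)~=~\min_u\Big(1+\sum_{j=1}^n\sum_{r=1}^n\lambda_r\,x_j\ol z_{jr}+2^nP(u)\Big).
\]
To see this, note that for $u=u(t)$ the expression is $\Phi$ with each nonconstant term replaced by its last variable. So it is at least $\Phi(x)$, with equality for a suitable $t$. For other $u$ it exceeds $2^n\ge\Phi(x)$. As $x_j\ol z_{jr}=x_j-x_jz_{jr}$, the expression is $k_n$-admissible, and it has $O(n^3)$ variables and terms.
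\end{proof}

Thus $k_n$ positive quadratic terms and $O(2^{n/2})$ new variables can be had together. The first bound is exact by Theorems~\ref{t-main} and~\ref{t-chi}, and the second is optimal up to a constant factor by \cite{ABCG17}. The same holds with $O(n^{d/2})$ new variables for every fixed even degree $d\ge6$.

\section{Conclusions}

The least number of positive quadratic terms is the rounded logarithm of the number of parts, each with a submodular quadratization, into which a function must be split. For a sum of positive terms this number depends only on the family of terms. The saving over the earlier bounds is exponential for a single term. In the worst case over all functions it is only about $\frac12\log n$, and no method can save more, even with exponentially many new variables.

Formula \eqref{e-mono} has coefficients of size $O(d\log d)$. The coefficients in Theorems~\ref{t-poly} and~\ref{t-dense} have polynomial length but are very large, and we make no claim about the computational merit of those two constructions. Can $k_n$ be attained in polynomial time with coefficients that are only polynomially larger than those of $f$?

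Two other questions remain. How hard is it to compute or approximate $\chi(\cH)$? What is the exact trade-off between new variables and positive quadratic terms for a single monomial?

\end{document}
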